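# Minimax limits of robust relative error estimation with an unknown noise distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of robust relative error estimation by the $\gamma$-likelihood assumes a specified noise density. We determine what any method can achieve without it. The noise $\varepsilon$ has mean product relative error at most $L$, and each response is independently replaced by an outlier with probability $\delta\in(0,1/2)$, where $L$ and $\delta$ are known. We obtain the exact limit of the minimax in-sample relative prediction error for fixed predictors of dimension $o(n)$ with an intercept, under a moment condition and a large enough bounded parameter space. If $\varepsilon\sim\varepsilon^{-1}$, the limit grows like $L^{1+\kappa}$ with $\kappa=1/(\lceil1/\delta\rceil-2)$, so that the exponent is a step function of the outlier ratio. If only $E\varepsilon=E\varepsilon^{-1}$ is assumed, the limit is $\frac{1-\delta}{1-2\delta}(L+L^2/4)$, so that $\kappa=1$ however small $\delta$ is. For predictions that keep the log-linear form, we compute the exact worst case over designs. It is larger precisely beyond an explicit threshold, and has order $L^{1+2\kappa}/\log L$. If the predictors are Gaussian and the outlier ratio and the noise law may depend on them, the logarithm of the minimax error is asymptotic to an explicit multiple of $\log^2L$.

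**Key Words**: contamination; $\gamma$-divergence; minimax risk; relative error estimation

## 1 Introduction

When the response in a regression problem is positive, a prediction is often judged by its ratio to the outcome. Loss functions of this kind were studied by Park and Stefanski [18] and Chen et al. [2, 3]. The least product relative error estimator (LPRE) of [3] uses the loss $(y-t)^2/(yt)$ for a prediction $t$. It needs no noise density: under moment and rank conditions, it is consistent whenever the multiplicative noise satisfies $E(\varepsilon|x)=E(\varepsilon^{-1}|x)$.

The LPRE is, however, sensitive to very large and very small responses. Hirose and Masuda [12] proposed a robust version based on the $\gamma$-likelihood [9, 15]. They proved a redescending property and asymptotic normality for a correctly specified noise density with $\varepsilon\sim\varepsilon^{-1}$, and examined the relative prediction error under contamination by simulation. It is natural to ask whether one can keep both the robustness of their method and the freedom of the LPRE from a density model.

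The closest earlier results concern additive errors. Huber [13] found the minimax bias for a known symmetric unimodal distribution. For unknown distributions that are symmetric or have bounded moments, rates are known up to constant factors [6, 19]. Gupta et al. [11] found the leading constant for mean estimation with bounded covariance as the outlier ratio tends to zero. For regression with contaminated responses, Chen et al. [5] obtained nearly optimal squared error rates for arbitrary fixed designs, and Diakonikolas et al. [7] obtained the minimax rate for Gaussian noise and centred Gaussian predictors. These results do not settle our question. The relative error is exponential in the bias on the logarithmic scale, so a constant factor in the bias changes the *exponent* of the error.

This paper gives the exact answer for every outlier ratio $\delta\in(0,1/2)$. Let $L$ bound the error of the true regression function, and let $\delta$ and $L$ be known. We consider symmetric noise, as in [12], and the larger noise class of [3].

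* For fixed predictors satisfying Assumptions 1 and 2 below, we find the limit of the minimax in-sample error (Theorem 4.1). For symmetric noise, its exponent in $L$ jumps whenever $1/\delta$ crosses an integer. For the larger class, it is quadratic in $L$ for every $\delta$.
* We find the exact worst case, over designs satisfying Assumption 1, for predictions of the form $\exp(x^T\hat\beta)$. It can be of order $L^3/\log L$ where unrestricted predictions attain $L^2$ (Theorem 4.2).
* For Gaussian predictors on which the outlier ratio and the noise law may depend, no power of $L$ bounds the minimax error (Theorem 4.3).

Section 2 formulates the problem. Section 3 constructs least favourable distributions, matching estimating functions, and a prediction rule. Section 4 states the theorems, which are proved in Appendix A. Section 5 compares a quantile estimator and the $\gamma$-likelihood with the bound, and Section 6 concludes.

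## 2 Relative error estimation under contamination

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed predictors and let $\mathcal B\subset\mathbb R^p$ be compact and convex. All of these, including $p$, may depend on $n$. The clean responses are
$$y_i^*=\exp(x_i^T\beta_0)\varepsilon_i,\qquad \beta_0\in\mathcal B,\quad \varepsilon_i>0 .$$
Fix $\delta\in(0,1/2)$. We observe independent variables
$$y_i\sim(1-\delta)\mathcal L(y_i^*)+\delta Q_i,\qquad i=1,\dots,n,$$
where the $Q_i$ are arbitrary distributions on $(0,\infty)$. We write $u_i=\log y_i$.

The product relative error is $\rho(\varepsilon)=\varepsilon+\varepsilon^{-1}-2$. For $L>0$, we consider two classes of noise laws.

* **Symmetric class:** $\varepsilon\sim\varepsilon^{-1}$ and $E\rho(\varepsilon)\le L$.
* **Balanced class:** $E\varepsilon=E\varepsilon^{-1}$ and $E\rho(\varepsilon)\le L$.

Each $\varepsilon_i$ has an unknown law in the chosen class, and this law may vary with $i$. We identify it with the law of $r=\log\varepsilon_i$, and put
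$$R=1+L/2,\qquad \eta=\delta/(1-\delta).$$
Both classes are closed under $r\mapsto-r$, and in both $1\le Ee^r=Ee^{-r}\le R$.

A *rule* maps the data to $\theta\in\mathbb R^n$ and predicts $e^{\theta_i}$ at $x_i$. It is a *plug-in rule* if $\theta_i=x_i^T\hat\beta$ for some estimator $\hat\beta\in\mathbb R^p$. As in [12], we evaluate it on new clean responses at the same predictors:
$$\mathrm{RPE}(\theta)=\frac1n\sum_{i=1}^nE_{\rm new}\,\rho(y_i^{\rm new}e^{-\theta_i})
=\frac2n\sum_{i=1}^nE(\varepsilon_i)\cosh(\theta_i-x_i^T\beta_0)-2. \tag{1}$$
The true regression function has $\mathrm{RPE}\le L$. The minimax risk is
$$V_n=\inf_{\hat\theta}\ \sup\ E\,\mathrm{RPE}(\hat\theta),$$
where the supremum is over $\beta_0$, the noise laws and the $Q_i$. We write $V_n^{\rm plug}$ when the infimum is restricted to plug-in rules.

The results are expressed through one number $d=d(\delta,L)>0$.

**Symmetric class.** Let $K=\lceil1/\delta\rceil-1\ge2$, so that $1/(K+1)\le\delta<1/K$. Put
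$$\alpha=(K+1)\delta-1\ge0,\qquad \alpha'=1-K\delta>0,$$
$$S_m(d)=\frac{\sinh md}{\sinh d}=\sum_{j=1}^m\cosh\{(m+1-2j)d\}.$$
Then
$$\alpha+\alpha'=\delta,\qquad (K-1)\alpha+K\alpha'=1-\delta. \tag{2}$$
Define $d$ by
$$\alpha S_{K-1}(d)+\alpha'S_K(d)=(1-\delta)R. \tag{3}$$
The left side increases strictly from $1-\delta$ to infinity, so the root exists and is unique.

**Balanced class.** Define $d$ by
$$R\cosh d=1+\frac{R^2-1}{2(1-\eta)}. \tag{4}$$

In both cases $d$ is right-continuous in $\delta$, and it increases continuously from $0$ to $\infty$ with $L$. As $L\to\infty$, (3) gives $e^{(K-1)d}\sim(1-\delta)R/\alpha'$, while (4) gives $e^d\sim R/(1-\eta)$. Thus, for fixed $\delta$,
$$e^d\asymp L^{\kappa},\qquad
\kappa=\kappa(\delta)=\begin{cases}1/(\lceil1/\delta\rceil-2)&\text{(symmetric class)},\\ 1&\text{(balanced class)}.\end{cases} \tag{5}$$
Here $\asymp$ means that the ratio stays between two positive constants as $L\to\infty$.

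## 3 Robust estimation via least favourable distributions

### 3.1 Least favourable distributions and estimating functions

Part (a) of the next lemma shows that contamination can make the locations $-d$ and $d$ indistinguishable. Part (b) gives a bounded estimating function which will show that this distance is sharp.

**Lemma 3.1.** *For either class, and all $\delta\in(0,1/2)$ and $L>0$, the following hold.*

(a) *There are a variable $r$ in the class with $Ee^r=R$ and a probability measure $G$ such that*
$$G\ge(1-\delta)\mathcal L(r-d),\qquad G\ge(1-\delta)\mathcal L(d-r).$$

(b) *There is an odd nondecreasing function $\psi=\psi_\delta:\mathbb R\to[-1,1]$ such that $E\psi(r-d)\le-\eta$ for every $r$ in the class.*

*Proof for the symmetric class.* Write $S_m=S_m(d)$.

(a) Let $\nu_m$ be the counting measure on $\{(m+1-2j)d:1\le j\le m\}$. Set
$$\mathcal L(r)=\frac{\alpha\nu_{K-1}+\alpha'\nu_K}{1-\delta},\qquad G=\alpha\nu_K+\alpha'\nu_{K+1}.$$
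Both are symmetric probability measures by (2), and $Ee^r=R$ by (3). The translates of $\nu_m$ by $d$ and by $-d$ are both at most $\nu_{m+1}$. This proves (a).

(b) Call a finite set *separated* if its points are at least $2d$ apart. If $r_1<\dots<r_m$ is separated, then
$$\cosh r_j+\cosh r_{m+1-j}\ge2\cosh\frac{r_{m+1-j}-r_j}{2}\ge2\cosh\{(m+1-2j)d\}.$$
Summing over $j$ gives $\sum_j\cosh r_j\ge S_m$.

Put $c=S_K-S_{K-1}$. The sequence $S_m$ is strictly convex, $S_0=0$, and $K\ge2$. Hence
$$B:=\max_{m\ge0}(mc-S_m)=(K-1)c-S_{K-1}=Kc-S_K>0,$$
where $m$ runs over the integers. Multiply the last two expressions for $B$ by $\alpha$ and $\alpha'$, and add. By (2) and (3), $\delta B=(1-\delta)(c-R)$, that is, $(c-R)/B=\eta$.

Now define
$$\Gamma(v)=\frac1B\sup\Big\{\sum_{s\in T}(c-\cosh s):\ T\subset(-\infty,v-d]\text{ separated}\Big\},$$
allowing $T=\emptyset$. This function is nondecreasing, and the preceding bounds give $0\le\Gamma\le1$. A point $v$ can be appended to any separated subset of $(-\infty,v-2d]$. Therefore
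$$\Gamma(v+d)-\Gamma(v-d)\ge(c-\cosh v)/B\qquad(v\in\mathbb R).$$
Take $\psi(v)=\Gamma(v)-\Gamma(-v)$. For symmetric $r$ with $E\cosh r\le R$,
$$E\psi(r-d)=E\{\Gamma(r-d)-\Gamma(r+d)\}\le-(c-R)/B=-\eta .$$

*Proof for the balanced class.* (a) Define $a>0$ by $\cosh a=1+(R^2-1)/\{2\eta(1-\eta)\}$. Let $U$ equal $0$ with probability $1-\eta$ and $-a$ with probability $\eta$. Then $Ee^U\,Ee^{-U}=R^2$, and $E\cosh U=R\cosh d$ by (4). Since $Ee^U<Ee^{-U}$, we get $Ee^{\pm U}=Re^{\mp d}$. Thus $r=U+d$ satisfies $Ee^{\pm r}=R$. Let $G$ put mass $1-2\delta$ at $0$ and mass $\delta$ at each of $\pm a$.

(b) The function $\phi(z)=\{\cosh(\max(z,0))-1\}/(\cosh a-1)$ is convex and nondecreasing, with $\phi(a)=1$. Take
$$\psi(v)=\mathrm{sgn}(v)\{1-\phi(a-|v|)\}.$$
We have $\psi(v)\le\phi(a+v)-1$. Indeed, this is an equality for $v\le0$, and for $v>0$ it follows from $\phi(a+v)+\phi(a-v)\ge2$. Hence every $r$ in the class satisfies
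$$E\psi(r-d)\le\frac{R\cosh(a-d)-1}{\cosh a-1}-1 .$$
The right side is $-\eta$, because $R\cosh(a-d)=E\cosh(U+a)=(1-\eta)\cosh a+\eta$. ∎

Suppose that a residual $\xi$ follows a law of the class contaminated at some ratio $\delta_0\in[0,1]$. For $t\in(0,1/2)$, part (b) at level $t$ gives
$$(1-t)\,E\psi_t\{\pm\xi-d(t,L)\}\le-(1-\delta_0)t+(1-t)\delta_0=\delta_0-t. \tag{6}$$

**Remark 3.1.** Lower bounds from indistinguishable contaminated models go back to Huber [13]; see also [4, 8]. Uniform lattice laws also arise in differential privacy [10], where a cost is minimized subject to a bound on the total variation distance between a law and its shifts.

### 3.2 Prediction rule

We check the residuals on every halfspace, an idea related to regression depth [20]. Let $\mathcal A$ be the family of index sets $\{i:x_i^Tb>1\}$, $b\in\mathbb R^p$, and put
$$\tau_n=\sqrt{2\log(2n|\mathcal A|)/n},\qquad \delta_n=\delta+\sqrt{\tau_n},\qquad d_n=d(\delta_n,L).$$
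By Sauer's lemma, $|\mathcal A|\le\{en/(p+1)\}^{p+1}$ for $n>p$. Thus $\tau_n\to0$ if $p=o(n)$, and we take $n$ so large that $\delta_n<1/2$.

Let $\hat{\mathcal C}$ be the set of $\beta\in\mathcal B$ such that
$$\sum_{i\in A}\Big[(1-\delta_n)\psi_{\delta_n}\{s(u_i-x_i^T\beta)-d_n\}+\sqrt{\tau_n}\Big]\le n\tau_n
\quad\text{for all }A\in\mathcal A,\ s=\pm1. \tag{7}$$
With $X=(x_1,\dots,x_n)^T$, define
$$J(\theta,\beta)=\frac1n\sum_{i=1}^n\cosh(\theta_i-x_i^T\beta),\qquad
\Theta=\prod_{i=1}^n x_i^T\mathcal B,\qquad \Theta^{\rm plug}=X\mathcal B .$$
Let $\hat\theta$ and $\hat\theta^{\rm plug}$ minimize $\sup_{\beta\in\hat{\mathcal C}}J(\theta,\beta)$ over $\Theta$ and $\Theta^{\rm plug}$, respectively. If $\hat{\mathcal C}$ is empty, use a fixed point of $\Theta^{\rm plug}$. The objective is strongly convex in $\theta$ and universally measurable in the data, so the minimizers are unique and universally measurable.

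## 4 Theoretical properties

### 4.1 Technical assumptions

Let $D_i$ be the length of the interval $x_i^T\mathcal B$.

**Assumption 1 (Size of the model).** We have $p=o(n)$, and $n^{-1}\sum_ie^{4D_i}\le M^2$ for a constant $M$ free from $n$.

**Assumption 2 (Intercept).** We have $x_{i1}=1$ for all $i$, and $(\pm d,0,\dots,0)^T\in\mathcal B$.

Assumption 1 is a deterministic analogue of the exponential moment condition in [12]. It places no condition on the rank or the limiting distribution of the design. Assumption 2 is used only for the lower bound.

### 4.2 Minimax risk

**Theorem 4.1.** *Fix either class, $\delta\in(0,1/2)$ and $L>0$, and put*
$$V=2R\cosh d-2 .$$

(i) *Under Assumption 1, $\limsup_n\sup E\,\mathrm{RPE}(\hat\theta)\le V$.*

(ii) *Under Assumption 2, $V_n\ge V$ for every $n$. This holds even if the noise is i.i.d. and all the $Q_i$ are equal.*

*Under both assumptions, therefore, $V_n\to V$. For the symmetric class,*
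$$V\sim\Big(\frac{1-\delta}{1-K\delta}\Big)^{\kappa}\Big(\frac L2\Big)^{1+\kappa}\quad(L\to\infty),\qquad \kappa=\frac1{\lceil1/\delta\rceil-2}. \tag{8}$$
*For the balanced class,*
$$V=\frac{1-\delta}{1-2\delta}\Big(L+\frac{L^2}4\Big). \tag{9}$$

As $\delta\downarrow0$, (9) tends to $L+L^2/4$ rather than $L$. The two distributions that prove (ii) do not depend on $n$. The consistency of the LPRE over the balanced class therefore cannot be retained under contamination, even approximately for small $\delta$.

For example, the LPRE noise density used in the simulations of [12] has $L\approx0.456$. At $\delta=0.2$, equation (3) reads $\cosh d\cosh2d=R$ and gives $V\approx0.562$, while (9) gives $V\approx0.677$.

**Remark 4.1.** The discreteness of the laws in Lemma 3.1(a) is immaterial. Apply the lemma with $Re^{-\sigma^2/2}$ in place of $R$, and convolve $\mathcal L(r)$ and $G$ with $N(0,\sigma^2)$. Letting $\sigma\downarrow0$ shows that (ii) also holds for noise with smooth positive densities.

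### 4.3 Plug-in rules

The rule $\hat\theta$ need not be linear in $x_i$, although the true $x_i^T\beta_0$ is. The next theorem shows when this freedom is needed. Put
$$f_d(w)=w\cosh\{2d(1-w)\}+(1-w)\cosh(2dw),\qquad F(d)=\max_{0\le w\le1}f_d(w).$$
Let $V^{\rm plug}(p)$ be the supremum of $\limsup_nV_n^{\rm plug}$ over all designs and parameter spaces of fixed dimension $p$ that satisfy Assumption 1.

**Theorem 4.2.** *Fix either class, $\delta\in(0,1/2)$ and $L>0$. For every $p\ge1$,*
$$\max_{1\le k\le p}f_d\Big(\frac k{p+1}\Big)\ \le\ \frac{V^{\rm plug}(p)+2}{2R}\ \le\ \min\Big\{F(d),\ \cosh\frac{2pd}{p+1}\Big\}. \tag{10}$$
*Moreover, the following hold.*

(i) *$\sup_pV^{\rm plug}(p)=2RF(d)-2$.*

(ii) *This value equals $V$ if and only if $d\le2\tanh d$, that is, $d\le1.915\ldots$*

(iii) *As $L\to\infty$ with $\delta$ and $p$ fixed,*
$$V^{\rm plug}(p)\asymp L^{1+2\kappa p/(p+1)},\qquad \sup_{p'}V^{\rm plug}(p')\asymp\frac{L^{1+2\kappa}}{\log L}.$$

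In the examples that give the lower bound, $Q_i$ depends on $x_i$, and the noise is i.i.d. in the symmetric case. An intercept can be included at the cost of one more dimension. The factor $p/(p+1)$ is Bohnenblust's bound [1] on the ratio of radius to diameter in a normed space. Its Euclidean counterpart, Jung's constant, plays a similar role in [11].

**Table 1.** Orders of the minimax risks as $L\to\infty$.

| Class | Outlier ratio | $V$ | $\sup_pV^{\rm plug}(p)$ |
|---|---|---|---|
| Symmetric | $1/5\le\delta<1/4$ | $L^{4/3}$ | $L^{5/3}/\log L$ |
| Symmetric | $1/4\le\delta<1/3$ | $L^{3/2}$ | $L^{2}/\log L$ |
| Symmetric | $1/3\le\delta<1/2$ | $L^{2}$ | $L^{3}/\log L$ |
| Balanced | $0<\delta<1/2$ | $L^{2}$ | $L^{3}/\log L$ |

### 4.4 Heterogeneous contamination

Following [16], we now let the outlier ratio depend on the predictors. Let $(x_i,y_i)$ be i.i.d. with $x_i\sim N_p(0,I)$ and $p$ fixed. Given $x_i=x$, the noise has a law in the chosen class, and the response is replaced with probability $\delta(x)\in[0,1]$. The noise and outlier laws may depend measurably on $x$, and the unknown ratio satisfies only $E\delta(x_1)\le\delta$. Let $W_n$ be the minimax value of $E\,\mathrm{RPE}$ over all rules in this model.

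For $s>0$, put
$$q(s)=\frac1{2+\lfloor1/s\rfloor}\ \ \text{(symmetric class)},\qquad q(s)=\frac12\,1\{s>1\}\ \ \text{(balanced class)}.$$
Let $Z\sim N(0,1)$. The function $\lambda\mapsto Eq(\lambda|Z|)$ increases strictly and continuously from $0$ to $1/2$, so there is a unique $\lambda>0$ with $Eq(\lambda|Z|)=\delta$. For the balanced class, $\lambda=1/\Phi^{-1}(1-\delta)$, where $\Phi$ is the distribution function of $Z$.

**Theorem 4.3.** *In this model, fix either class and $\delta\in(0,1/2)$. Let $\mathcal B$ be free from $n$ and contain the centred ball of radius $\lambda\log L$. Then both $\liminf_nW_n$ and $\limsup_nW_n$ are*
$$\exp\big[\{\lambda^2/2+o(1)\}\log^2L\big]\qquad(L\to\infty).$$

## 5 Comparison in the intercept-only model

In this section $p=1$, $x_i=1$, and the observations are i.i.d. Both estimators below are scale equivariant, so we take $\beta_0=0$.

### 5.1 Geometric mean of quantiles

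The order in (8) is attained by a simple estimator that does not use $L$. In terms of the order statistics of the $u_i$, let
$$\tilde\beta=\frac1{K-1}\sum_{j=1}^{K-1}u_{(\lceil nj/K\rceil)} .$$

**Proposition 5.1.** *For noise in the symmetric class and any outlier law, almost surely,*
$$\limsup_n|\tilde\beta|\le\kappa\log\frac{K(1-\delta)R}{1-K\delta}.$$
*In particular, $\limsup_n\mathrm{RPE}(\tilde\beta)\le\{2+o(1)\}V$ as $L\to\infty$.*

*Proof.* Let $\xi_j=\sup\{v:P(u_1<v)\le j/K\}$. By the strong law, $\limsup_nu_{(\lceil nj/K\rceil)}\le\xi_j$. Also,
$$P(r<\xi_j)\le\frac{j}{K(1-\delta)}<\frac j{K-1}.$$
If $j,j'\ge1$ and $j+j'=K-1$, symmetry gives $P(r<\xi_j)+P(r>-\xi_{j'})<1$. The two half-lines cannot cover $\mathbb R$, so $\xi_j+\xi_{j'}\le0$. Hence $\sum_j\xi_j\le\xi_{K-1}$. By Markov's inequality,
$$Re^{-\xi_{K-1}}\ge P(r\ge\xi_{K-1})\ge\frac{1-K\delta}{K(1-\delta)}.$$
This bounds $\limsup\tilde\beta$, and reflection bounds $\limsup(-\tilde\beta)$. The last claim follows from (1), (8) and $K^{1/(K-1)}\le2$. ∎

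### 5.2 The $\gamma$-likelihood

Fix $\gamma>0$ and the LPRE working density $f(y;\beta)\propto y^{-1}\exp\{-\rho(ye^{-\beta})\}$. The population version of the estimator of [12] is a minimizer $\beta_\gamma$, here taken over all of $\mathbb R$, of
$$-\frac1\gamma\log Ef(y_1;\beta)^\gamma+\frac1{1+\gamma}\log\int_0^\infty f(y;\beta)^{1+\gamma}dy .$$

**Proposition 5.2.** *Without outliers, the supremum of $\mathrm{RPE}(\beta_\gamma)$ is of order $L^{2+\gamma}$ over the symmetric class and $L^{2+2\gamma}$ over the balanced class, as $L\to\infty$. For $\delta>0$, its supremum over outlier laws is infinite for every noise law in either class.*

*Proof.* Constants $C$ depend only on $\gamma$. Put $c=\gamma/(1+\gamma)$ and $k(v)=\exp(-\gamma cv-2\gamma\cosh v)$. Since $\int f^{1+\gamma}dy\propto e^{-\gamma\beta}$, the point $\beta_\gamma$ maximizes
$$\Lambda(\beta)=E\{e^{-cu_1}k(u_1-\beta)\}=e^{-c\beta}E\tilde k(u_1-\beta),\qquad \tilde k(v)=e^{-cv}k(v).$$

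For the upper bounds, $\tilde k(v)\le Ce^{-|v|}$ and $Ee^{|u_1|}\le2R$ give $\Lambda(\beta)\le CRe^{-|\beta|/(1+\gamma)}$. In particular, a maximizer exists. If $P(u_1\le m)\ge1/2$, then
$$\frac{e^{cm}}c\max\Lambda\ge\int_{-\infty}^me^{c\beta}\Lambda(\beta)\,d\beta\ge\frac12\int_0^\infty\tilde k(v)\,dv .$$
Hence $e^{|\beta_\gamma|}\le C(Re^{cm})^{1+\gamma}$. Take $m=0$ in the symmetric class and $m=\log2R$ in the balanced class, and use (1).

For the lower bounds, suppose that an atom $u_0$ contributes at least $3/4$ of $Ee^{-cu_1}$. Then every maximizer satisfies $k(u_0-\beta_\gamma)\ge\frac23\max k$, so $|\beta_\gamma-u_0|\le C$. Let $T$ be large and $w=3e^{-cT}$. The observation applies to each of the following laws.

* Put mass $w$ at each of $\pm T$ and the rest at $0$, with $T$ chosen so that $Ee^{u_1}=R$. Then $u_0=-T$, $R\asymp e^{T/(1+\gamma)}$, and $\mathrm{RPE}\asymp Re^T\asymp R^{2+\gamma}$.
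* Take two atoms at distance $T$, the lower one $u_0$ having mass $w$. Choose their position and $T$ so that $Ee^{\pm u_1}=R$. Then $R^2=1+2w(1-w)(\cosh T-1)\asymp e^{T/(1+\gamma)}$, and $\mathrm{RPE}\asymp e^T\asymp R^{2+2\gamma}$.
* Contaminate any fixed noise law by an atom at $u_0=-T$, and let $T\to\infty$. Then $\beta_\gamma\to-\infty$. ∎

This does not conflict with the theorem of [12], which assumes a correct density and a bounded parameter space. The effect of near-zero outliers on this divergence was noticed for the exponential model in [14]. See [17] for the related dependence of density power divergence estimators on the response scale.

## 6 Discussion

We determined the cost of not knowing the noise density in robust relative error estimation. In the setting of Theorem 4.1, the symmetry $\varepsilon\sim\varepsilon^{-1}$ lowers the exponent of the minimax error exactly when $\delta<1/3$. Keeping the log-linear form costs nothing in the worst case when $d\le1.915\ldots$, but raises the worst-case exponent in every dimension $p\ge2$.

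The rule of Section 3.2 establishes attainability. It uses $\delta$ and $L$, and we do not claim that it is computable in time polynomial in $p$. It remains open whether an efficient rule attains $V$, and what the exact value of $V^{\rm plug}(p)$ is for each $p$.

## Appendix A. Proofs of the theorems

We begin with a deterministic lemma on sets whose elements are close at most design points.

**Lemma A.1.** *Suppose $n^{-1}\sum_ie^{4D_i}\le M^2$, and let $d>0$ and $\zeta\ge0$. Let $\mathcal C\subset\mathcal B$ be nonempty, with*
$$\#\{i:|x_i^T(\beta-\beta')|>2d\}\le n\zeta\qquad\text{for all }\beta,\beta'\in\mathcal C.$$
*Then*
$$\min_{\theta\in\Theta}\sup_{\beta\in\mathcal C}J(\theta,\beta)\le\cosh d+2M\sqrt\zeta, \tag{11}$$
$$\min_{\theta\in\Theta^{\rm plug}}\sup_{\beta\in\mathcal C}J(\theta,\beta)\le\min\Big\{F(d)+4M\sqrt\zeta,\ \cosh\frac{2pd}{p+1}+pM\sqrt\zeta\Big\}. \tag{12}$$

*Proof.* Since $\Theta$ and $\Theta^{\rm plug}$ are compact, the finite intersection property lets us assume that $\mathcal C$ is finite. Both sets are convex, and $J$ is convex in $\theta$. By the minimax theorem, it therefore suffices, for (11) and the first bound in (12), to bound $\min_\theta E_\mu J(\theta,\beta)$ for each distribution $\mu$ on $\mathcal C$.

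Let $\beta,\beta'$ be independent with law $\mu$. Put $Z_i=x_i^T\beta$ and $\zeta_i=P(|x_i^T(\beta-\beta')|>2d)$. Then $n^{-1}\sum_i\zeta_i\le\zeta$, and the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i\sqrt{\zeta_i}\,e^{2D_i}\le M\sqrt\zeta. \tag{13}$$
Let $z_i$ be the smallest atom of $Z_i$ with $P(Z_i\le z_i)\ge\sqrt{\zeta_i}$. Then
$$P(Z_i<z_i)\le\sqrt{\zeta_i},\qquad P(Z_i\le z_i)\,P(Z_i>z_i+2d)\le\zeta_i .$$
Thus the interval $I_i=[z_i,z_i+2d]\cap x_i^T\mathcal B$ satisfies $P(Z_i\notin I_i)\le2\sqrt{\zeta_i}$.

If $\theta_i$ is the midpoint of $I_i$, then $E\cosh(\theta_i-Z_i)\le\cosh d+2\sqrt{\zeta_i}\cosh D_i$. Together with (13), this proves (11).

For the first bound in (12), take $\theta=XE_\mu\beta$. Let $\tilde Z_i$ be the point of $I_i$ nearest to $Z_i$, and write $E\tilde Z_i=z_i+2dw_i$. Bounding the convex function $z\mapsto\cosh(z-E\tilde Z_i)$ by its chord over $[z_i,z_i+2d]$ gives
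$$E\cosh(\tilde Z_i-E\tilde Z_i)\le f_d(w_i)\le F(d).$$
Also $E|Z_i-\tilde Z_i|\le2D_i\sqrt{\zeta_i}$, and $\cosh$ has Lipschitz constant $\sinh D_i$ on $[-D_i,D_i]$. Hence
$$E\cosh(Z_i-EZ_i)\le F(d)+4\sqrt{\zeta_i}\,D_i\sinh D_i .$$
Now use $D_i\sinh D_i\le e^{2D_i}$ and (13).

For the second bound in (12), take any $\beta_1,\dots,\beta_{p+1}\in\mathcal C$, with average $\bar\beta$. Outside a set of at most $\binom{p+1}2n\zeta\le p^2n\zeta$ indices, all the differences $|x_i^T(\beta_j-\beta_l)|$ are at most $2d$. At these indices, $|x_i^T(\bar\beta-\beta_j)|\le2pd/(p+1)$. The Cauchy–Schwarz inequality on the remaining indices gives
$$J(X\bar\beta,\beta_j)\le\cosh\frac{2pd}{p+1}+pM\sqrt\zeta=:J_0\qquad\text{for every }j.$$
So any $p+1$ of the convex sets $\{b\in\mathcal B:J(Xb,\beta)\le J_0\}$, $\beta\in\mathcal C$, have a common point. By Helly's theorem in $\mathbb R^p$, all of them do. ∎

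### A.1 Proof of Theorem 4.1

**Upper bound.** At $\beta=\beta_0$, the summands in (7) are independent and each ranges over an interval of length at most $2$. Their means are nonpositive by (6) with $t=\delta_n$ and $\delta_0=\delta$. Hoeffding's inequality gives
$$P(\beta_0\notin\hat{\mathcal C})\le2|\mathcal A|e^{-n\tau_n^2/2}=1/n .$$

Let $\beta,\beta'\in\hat{\mathcal C}$ and $A=\{i:x_i^T(\beta'-\beta)>2d_n\}\in\mathcal A$. For $i\in A$,
$$(u_i-x_i^T\beta-d_n)+(x_i^T\beta'-u_i-d_n)>0 .$$
Since $\psi_{\delta_n}$ is odd and nondecreasing, its values at these two arguments have a nonnegative sum. Adding (7) for $(\beta,s=1)$ and $(\beta',s=-1)$ yields $2|A|\sqrt{\tau_n}\le2n\tau_n$. The same holds with $\beta$ and $\beta'$ exchanged. Hence Lemma A.1 applies to $\hat{\mathcal C}$ with $d_n$ and $\zeta_n=2\sqrt{\tau_n}$.

On the event $\beta_0\notin\hat{\mathcal C}$, we still have $J(\hat\theta,\beta_0)\le n^{-1}\sum_i\cosh D_i\le M$. By (1) and (11), uniformly over the model,
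$$E\,\mathrm{RPE}(\hat\theta)\le2R\big(\cosh d_n+2M\sqrt{\zeta_n}+M/n\big)-2. \tag{14}$$
Since $d_n\to d$ and $\zeta_n\to0$, this proves (i).

**Lower bound.** Take $r$ and $G$ from Lemma 3.1(a). In one model let $\beta_0=(-d,0,\dots,0)^T$, with log-noise distributed as $r$. In the other let $\beta_0=(d,0,\dots,0)^T$, with log-noise distributed as $-r$. The probability measures
$$\delta^{-1}\{G-(1-\delta)\mathcal L(r-d)\},\qquad \delta^{-1}\{G-(1-\delta)\mathcal L(d-r)\}$$
serve as the respective outlier laws on the logarithmic scale. In both models the $u_i$ are then i.i.d. with law $G$, and $E\varepsilon_i=R$. Since $\cosh(\theta_i+d)+\cosh(\theta_i-d)\ge2\cosh d$, the two risks of any rule have average at least $V$. This proves (ii).

Finally, (8) follows from $V\sim Re^d$ and $e^{(K-1)d}\sim(1-\delta)R/\alpha'$. Formula (9) follows from (4), because $R^2-1=L+L^2/4$ and $1-\eta=(1-2\delta)/(1-\delta)$. ∎

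### A.2 Proof of Theorem 4.2

The upper bound in (10) follows as in (14), using $\hat\theta^{\rm plug}$ and (12).

For the lower bound, put $m=p+1$ and $w=k/m$. Identify $\mathbb R^p$ isometrically with the vectors in $\mathbb R^m$ whose coordinates sum to zero. Let $A_l=\{l,\dots,l+k-1\}$ modulo $m$, and define
$$v_l=\mathbf 1_{A_l}-w\mathbf 1,\qquad \beta_j=2d(\mathbf 1_{\{j\}}-\mathbf 1/m),\qquad l,j=1,\dots,m.$$
Then $\sum_lv_l=0$ and $v_l^T\beta_j=2d(1\{j\in A_l\}-w)$. Let the predictors cycle through $v_1,\dots,v_m$, and let $\mathcal B$ be a ball containing all the $\beta_j$. Assumption 1 holds.

The numbers $v_l^T\beta_j$ take only the two values $d(1-2w)\pm d$. Under $\beta_j$, use log-noise $r$ at the design points where the value is the lower one, and $-r$ at the others. By Lemma 3.1(a), the outlier laws can be chosen so that every $u_i$ has the law $G$ translated by $d(1-2w)$. Thus all $m$ models give the same distribution of the data.

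Consider the convex function
$$\varphi(z)=w\cosh\{z-2d(1-w)\}+(1-w)\cosh(z+2dw).$$
For every $b\in\mathbb R^p$, Jensen's inequality and $\sum_lv_l=0$ give
$$\frac1{m^2}\sum_{j,l}\cosh\{v_l^T(b-\beta_j)\}=\frac1m\sum_l\varphi(v_l^Tb)\ge\varphi(0)=f_d(w).$$
Discarding an incomplete last cycle, we obtain $V_n^{\rm plug}\ge2R(1-m/n)f_d(w)-2$. This proves (10).

To include an intercept, cycle through the points $(1,\pm v_l)$ and use the parameters $(0,\beta_j)$. For a fitted vector $(b_0,b)$, the average above becomes the average of $\varphi(v_l^Tb\pm b_0)$ over $l$ and both signs. This is again at least $\varphi(0)$.

Statement (i) follows from (10), since the fractions $k/(p+1)$ are dense in $[0,1]$.

For (ii), expand, for $|s|\le1$,
$$f_d\Big(\frac{1-s}2\Big)=\cosh d\cosh ds-s\sinh d\sinh ds
=\cosh d+\sum_{j\ge1}\frac{d^{2j-1}}{(2j)!}(d\cosh d-2j\sinh d)s^{2j}.$$
If $d\le2\tanh d$, every coefficient in the sum is nonpositive, so $F(d)=\cosh d$. Otherwise the coefficient of $s^2$ is positive, so $F(d)>\cosh d$.

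For (iii), note that $f_d\{1/(p+1)\}\ge(p+1)^{-1}\cosh\{2pd/(p+1)\}$. With (5) and (10), this gives the first order. Next, $f_d(w)=f_d(1-w)$, and uniformly for $w\le1/2$,
$$f_d(w)=\tfrac12we^{2d(1-w)}+O(e^d).$$
For large $d$ the main term is maximal at $w=1/(2d)$, so $F(d)\sim e^{2d-1}/(4d)$. The second order now follows from (i) and (5). ∎

### A.3 Proof of Theorem 4.3

By (5) and the definition of $q$, for $t\in(0,1/2)$ and $s>0$,
$$\lim_{L\to\infty}\frac{d(t,L)}{\log L}=\kappa(t),\qquad\qquad \kappa(t)\ge s\iff t\ge q(s). \tag{15}$$

**Lower bound.** Fix $0<\lambda'<\lambda''<\lambda$. Let $t(z)=\max\{q(\lambda''|z|),t_0\}$, with $t_0>0$ so small that $Et(Z)\le\delta$. This function takes finitely many values. By (15), for large $L$,
$$d(t(z),L)\ge\lambda'|z|\log L\qquad\text{whenever }t(z)<1/2 .$$
Let $z$ be the first coordinate of $x$, which is nonzero almost surely. Set $\delta(x)=t(z)$ and consider $\beta_0=(\pm\lambda'\log L,0,\dots,0)^T$.

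If $t(z)<1/2$, choose $L_z\le L$ with $d(t(z),L_z)=\lambda'|z|\log L$ and apply Lemma 3.1(a). If $t(z)=1/2$, take $\varepsilon=1$ and put the outliers of each model at the clean value of the other. These choices are measurable in $z$, and they give both models the same law of $(x,y)$. Since $E(\varepsilon|x)\ge1$, averaging the two risks yields, for every $n$,
$$W_n\ge2E\cosh(\lambda'Z\log L)-2=2\exp(\lambda'^2\log^2L/2)-2 .$$

**Upper bound.** Fix $\lambda'>\lambda''>\lambda$. Now let $t(z)=\max\{q(\lambda''|z|)-t_0,0\}$ and $t(0)=0$, with $t_0>0$ so small that $Et(Z)>\delta$. This is an even step function with finitely many steps and values in $[0,1/2)$. By (15), for large $L$,
$$d(t(z),L)\le\lambda'|z|\log L\qquad\text{whenever }t(z)>0. \tag{16}$$
For a unit vector $v$, put $t_i=t(v^Tx_i)$ and
$$T_n(\beta,v)=\frac1n\sum_{i:\,t_i>0}(1-t_i)\,\psi_{t_i}\big\{\mathrm{sgn}(v^Tx_i)(u_i-x_i^T\beta)-d(t_i,L)\big\}.$$
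Applying (6) conditionally on $x_i$ gives $ET_n(\beta_0,v)\le\delta-Et(Z)<0$.

The summands are bounded by one. They depend on $v$ only through the positions of the $v^Tx_i$ relative to finitely many fixed thresholds. By Sauer's lemma, the number of such patterns is polynomial in $n$. Symmetrization and Hoeffding's inequality then give
$$E\sup_v|T_n(\beta_0,v)-ET_n(\beta_0,v)|=O\big(\sqrt{\log n/n}\big)$$
uniformly over the model. Hence the set
$$\mathcal C=\{\beta\in\mathcal B:T_n(\beta,v)<0\text{ for all unit }v\}$$
contains $\beta_0$ with probability tending to one uniformly.

Suppose that $\beta,\beta'\in\mathcal C$ and $\beta'-\beta=2sv$ with $s\ge\lambda'\log L$. The $i$th arguments of $\psi_{t_i}$ in $T_n(\beta,v)$ and $T_n(\beta',-v)$ sum to $2s|v^Tx_i|-2d(t_i,L)$, which is nonnegative by (16). Thus $T_n(\beta,v)+T_n(\beta',-v)\ge0$, a contradiction. So $\mathcal C$ has diameter at most $2\lambda'\log L$.

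Let $\theta_i$ be the midpoint of the infimum and supremum of $x_i^T\mathcal C$, or $0$ if $\mathcal C$ is empty. When $\beta_0\in\mathcal C$, we have $|\theta_i-x_i^T\beta_0|\le\lambda'|x_i|\log L$. The complementary event contributes $o(1)$ to the risk as $n\to\infty$, by the Cauchy–Schwarz inequality and the boundedness of $\mathcal B$. Gaussian concentration gives $Ee^{s|x_1|}\le\exp(s\sqrt p+s^2/2)$ for $s>0$, and therefore
$$\limsup_nW_n\le2R\exp\big(\lambda'\sqrt p\,\log L+\lambda'^2\log^2L/2\big).$$
Letting $L\to\infty$ and then $\lambda'\to\lambda$ in both bounds completes the proof. ∎

## References

1. F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.* 39, 1938.
2. K. Chen, S. Guo, Y. Lin and Z. Ying. Least absolute relative error estimation. *J. Amer. Statist. Assoc.* 105, 2010.
3. K. Chen, Y. Lin, Z. Wang and Z. Ying. Least product relative error estimation. *J. Multivariate Anal.* 144, 2016.
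4. M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 2018.
5. S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.
6. X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. *NeurIPS*, 2025.
7. I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
8. D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 1988.
9. H. Fujisawa and S. Eguchi. Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2008.
10. Q. Geng and P. Viswanath. Optimal noise adding mechanisms for approximate differential privacy. *IEEE Trans. Inform. Theory* 62, 2016.
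11. S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010, 2023.
12. K. Hirose and H. Masuda. Robust relative error estimation. arXiv:1807.04133, 2018.
13. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.
14. M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu. A comparison of related density-based minimum divergence estimators. *Biometrika* 88, 2001.
15. T. Kawashima and H. Fujisawa. Robust and sparse regression via $\gamma$-divergence. *Entropy* 19, 2017.
16. T. Kawashima and H. Fujisawa. On difference between two types of $\gamma$-divergence for regression. arXiv:1805.06144, 2018.
17. N. Martin. The response scale as a tuning parameter in robust Rayleigh regression. arXiv:2611.35195, 2026.
18. H. Park and L. A. Stefanski. Relative-error prediction. *Statist. Probab. Lett.* 40, 1998.
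19. A. Prasad, S. Balakrishnan and P. Ravikumar. A robust univariate mean estimator is all you need. *AISTATS*, 2020.
20. P. J. Rousseeuw and M. Hubert. Regression depth. *J. Amer. Statist. Assoc.* 94, 1999.
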